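# Deciding Finite Controllability in Expressive Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A knowledge base is *finitely controllable* if its finite models entail the same unions of conjunctive queries (with constants) as all its models. A TBox is finitely controllable if this holds with every ABox. Description logics with transitive roles, or with both inverses and functionality, contain ontologies with and without this property. We ask whether an algorithm can tell them apart, and answer the question for the sixteen logics between ALC and SOIF. For knowledge bases, the problem is 2ExpTime-complete in SOI and SOF, and undecidable in SIF, already in ALCIF. For TBoxes, it is 2NExpTime-complete in SOI, and undecidable in SF and ALCIF. The algorithms rest on an explicit sequence of test queries that detects every failure of finite controllability in SOI and SOF.

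## 1 Introduction

In ontology mediated query answering, an answer is certain if it holds in all models of the data and the ontology. Most algorithms admit infinite models, although the world being described is usually finite. This is harmless exactly when entailment is *finitely controllable*, that is, when discarding the infinite models yields no new answers.

Finite controllability is normally established or refuted for a whole language. It holds for inclusion dependencies [23], the guarded fragment [5], and the description logics (DLs) ZOI and ZOQ [6]. It fails for S and ALCIF. For path queries, the finitely controllable query shapes are classified in [12]. Where the property fails, separate algorithms are needed. Gogacz, Ibáñez-García and Murlak [14] gave them for SOI, SOF and SIF, and showed that finite entailment is 2ExpTime-complete in all three cases; see [11, 15] for extensions.

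A user, however, has one particular ontology, and it may be finitely controllable even though its logic is not. In that case a classical reasoner already computes all answers over finite models. *Can this be recognised?* We know of no earlier answer for the logics of [14]. For some dependencies and Horn DLs, finite entailment reduces to unrestricted entailment under a closure of the ontology [2, 16, 22], but these results cover neither disjunction nor transitivity. Decidability of entailment does not settle the matter, because the question ranges over all queries; compare [20] on chase termination.

The closest problem studied before is query inseparability of two given knowledge bases. For ALC and unions of conjunctive queries it is 2ExpTime-complete [9]. That algorithm replaces homomorphisms of bounded size by full ones, a step known to fail with inverse roles [17]. Here we compare two semantics of a single ontology, in the presence of inverses, nominals and transitive roles.

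**Contributions.** We determine the complexity of recognising finite controllability for unions of conjunctive queries. Queries may use constants and transitive roles, and no signature is restricted. The first row of the table is known [6, 14].

| Logics | Given a knowledge base | Given a TBox |
|---|---|---|
| ALC, ALCO, ALCI, ALCF, ALCOI, ALCOF | always holds | always holds |
| S, SO, SI, SOI | 2ExpTime-complete | 2NExpTime-complete |
| SF, SOF | 2ExpTime-complete | undecidable |
| ALCIF, ALCOIF, SIF, SOIF | undecidable | undecidable |

Thus the three logics of [14], which agree on the complexity of finite entailment, fall into three different rows. Section 3 shows that in SOI and SOF it suffices to test one principle of finite models: transitive relations have maximal witnesses. Section 4 turns this into algorithms. Section 5 proves the undecidability results; for ALCIF, a fixed ABox with one individual is enough.

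## 2 Preliminaries

A *role* is a role name $r$ or an inverse $r^-$. SOIF concepts are given by
$$C ::= \top \mid A \mid \neg C \mid C\sqcap C \mid \{a\} \mid \exists r.C ,$$
with the usual abbreviations $\bot,\sqcup,\forall$. A *TBox* $\mathcal T$ is a finite set of concept inclusions (CIs) and declarations $\mathsf{Tr}(r)$ and $\mathsf{Fn}(r)$. The inverse of a transitive role counts as transitive, and no transitive role is functional. The letters S, O, I, F permit transitivity, nominals, inverses and functionality. Without I, inverses occur nowhere, not even in declarations.

An *ABox* $\mathcal A$ is a finite set of assertions $A(a)$ and $r(a,b)$. A *knowledge base* (KB) is a pair $\mathcal K=(\mathcal T,\mathcal A)$. We write $\mathsf{Ind}$ for its set of individuals, assumed nonempty, and $\mathsf{Nom}$ for those occurring in $\mathcal T$. Individuals denote themselves, and homomorphisms fix $\mathsf{Ind}$. Closing the transitive roles of an interpretation $\mathcal I$ transitively gives $\mathcal I^*$. A *walk* may repeat elements.

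Queries are Boolean unions of conjunctive queries (UCQs). They may mention individuals from $\mathsf{Ind}$, which amounts to allowing answer variables. We write $\mathcal K\models Q$ if $Q$ holds in all models of $\mathcal K$, and $\mathcal K\models_{\sf fin}Q$ if it holds in all finite ones.

**Definition 1.** A KB $\mathcal K$ is *finitely controllable* (FC) if $\mathcal K\models_{\sf fin}Q$ implies $\mathcal K\models Q$ for every UCQ $Q$. A TBox $\mathcal T$ is FC if every KB $(\mathcal T,\mathcal A)$ is FC.

We cannot assume a normal form. The TBox $\{A\sqcap B\sqsubseteq\exists r.A,\ \mathsf{Tr}(r)\}$ is FC. Indeed, give each individual asserted to be in $A$ and $B$ a fresh $r$-successor in $A$, and close $r$. The resulting finite model maps into every model. Now add a name $\bar B$ for the complement of $B$. With the ABox $\{A(a)\}$, the query $\exists x\,r(x,x)\vee\exists x\,\bar B(x)$ becomes finitely entailed, but it is not entailed.

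Write $\mathcal F\to_n\mathcal I$ if, for every set $Y$ of at most $n$ elements, the subinterpretation of $\mathcal F$ induced by $Y\cup\mathsf{Ind}$ maps homomorphically to $\mathcal I$. The following is a variant of [9, Proposition 6].

**Lemma 1.** *$\mathcal K$ is FC iff for every model $\mathcal I$ of $\mathcal K$ and every $n\ge1$ there is a finite model $\mathcal F$ of $\mathcal K$ with $\mathcal F\to_n\mathcal I$.*

*Proof.* If $\mathcal I\not\models Q$, the disjuncts of $Q$ have at most $n$ variables, and $\mathcal F\to_n\mathcal I$, then $\mathcal F\not\models Q$. Conversely, let $Q$ be the union of all conjunctive queries with variables among $x_1,\dots,x_n$, over the symbols of $\mathcal K$, that fail in $\mathcal I$. A finite counter-model for $Q$, with all other symbols emptied, is the required $\mathcal F$. ∎

For lower bounds it is convenient to declare some concept names *hidden*. They may not occur in ABoxes or queries, and homomorphisms need not preserve them. Lemma 1 remains valid. Hidden names can be eliminated by a variant of the technique of [9, 21]; the proof is in Appendix A.

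**Lemma 2.** *Let $\mathcal T$ be a nominal-free TBox with hidden names. One can compute in polynomial time a TBox $\mathcal T'$ in the same logic, without hidden names, such that $\mathcal T$ is FC iff $\mathcal T'$ is FC. Moreover, for a concept name $D$ of $\mathcal T'$ and each non-hidden name $A$ of $\mathcal T$, the KB $(\mathcal T,\{A(a)\})$ is FC iff $(\mathcal T',\{A(a),D(a)\})$ is FC.*

The upper bounds use two published results.

**Fact 1** ([6]; for ALCOI also [14, Corollary 1]). *Every ALCOI KB and every ALCOF KB is FC.*

Constants in queries and distinctness of individuals are covered by Fact 1, since both can be expressed with nominals.

**Fact 2** ([4], building on [7]). *Finite satisfiability of guarded fixpoint sentences is in ExpTime when the number of free variables in subformulas is bounded.*

## 3 From test queries to finite counter-models

In this section and the next, $\mathcal K=(\mathcal T,\mathcal A)$ is a SOI KB, or a SOF KB with an empty ABox. The latter restriction is harmless, as assertions can be replaced by the CIs $\{a\}\sqsubseteq A$ and $\{a\}\sqsubseteq\exists r.\{b\}$.

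Let $\mathsf{sub}$ be the set of subconcepts of $\mathcal T$. For each transitive role $r$ we introduce a flag $\mathsf{loop}_r=\mathsf{loop}_{r^-}$. A *local type* is a set of subconcepts and flags that respects $\top,\neg,\sqcap$ and the CIs, and contains at most one nominal. A *profile* $p$ maps each $a\in\mathsf{Nom}$ to a local type containing $\{a\}$. A *type* is a local type together with a profile $p$, such that the local type equals $p(a)$ if it contains $\{a\}$. There are exponentially many types. Each element $d$ of a model has a *true type*, in which $\mathsf{loop}_r$ means $r(d,d)$.

We write $\tau\to_r\sigma$ if $\tau$ and $\sigma$ have the same profile and

- each $\exists r.C\in\mathsf{sub}$ belongs to $\tau$ whenever $C\in\sigma$, or $r$ is transitive and $\exists r.C\in\sigma$;
- the same holds for $r^-$, with $\tau$ and $\sigma$ exchanged.

A *quasimodel* is an interpretation $\mathcal G$ that satisfies $\mathcal A$ and the functionality declarations, with a type attached to each element, such that

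- a concept name or nominal from $\mathsf{sub}$ holds exactly at the elements whose type contains it;
- the types along each $r$-edge are related by $\to_r$;
- an element with $\exists r.C$ in its type has an $r$-successor with $C$ in its type.

By induction on concepts, $C\in\mathsf{sub}$ holds in $\mathcal G^*$ exactly at the elements whose type contains it. Hence $\mathcal G^*\models\mathcal K$.

**Definition 2.** Each $\exists r.C\in\tau$ gives a *demand* $(r,S)$ of $\tau$. Here $S$ consists of the types $\sigma$ with $\tau\to_r\sigma$ and $C\in\sigma$. If $r$ is functional, we also require $C'\in\sigma$ for all $\exists r.C'\in\tau$. The corresponding *strict demand* is the same, except that for transitive $r$ we keep only the types $\sigma$ with
$$\exists r.C\notin\sigma\quad\text{or}\quad\mathsf{loop}_r\in\sigma .$$

Note that a type has at most one demand for each functional role. Strict demands express the choice of maximal witnesses, a classical device in transitive modal logic [13].

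An *assignment* is a map $t$ from $\mathsf{Ind}$ to types with a common profile such that

- for $b\in\mathsf{Nom}$, we have $\{b\}\in t(a)$ iff $a=b$;
- $A\in t(a)$ whenever $A(a)\in\mathcal A$ and $A\in\mathsf{sub}$;
- $t(a)\to_r t(b)$ whenever $r(a,b)\in\mathcal A$.

We need a general form of unravelling. Let $W$ be a set whose members carry types with a common profile. Let it have relations $\to_r$ that imply $\to_r$ on types, with $\to_{r^-}$ the converse of $\to_r$. Call $W$ *closed* if each nominal occurs in the type of exactly one member, and each demand $(r,S)$ of each member $w$ is met by some $w'$ with $w\to_r w'$ and type in $S$.

Suppose the individuals are labelled with members of a closed set $W$, so that their types form an assignment and ABox edges respect $\to_r$. The *unravelling* of $W$ starts from the individuals and the ABox. For each element and each of its demands $(r,S)$, it picks a member $w'$ meeting the demand. If the type of $w'$ contains $\{a\}$, it adds an $r$-edge to $a$. Otherwise it adds an $r$-edge to a fresh element labelled $w'$. Concept names of $\mathcal T$ are interpreted according to types.

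**Lemma 3.** *The unravelling is a quasimodel. Each closed $r$-walk in it visits a nominal or consists of ABox edges.*

*Proof.* Functionality matters only in SOF. There the ABox is empty, and the outgoing edges of an element come from its own demands, so there is at most one for each functional role. The other conditions hold by construction. After deleting the nominals, each remaining non-ABox edge is a bridge that an $r$-walk can cross in only one direction. ∎

We now define the test queries. Let $\exists r.\mathsf{Self}$ denote the set of elements with an $r$-loop. Put $E^0_\tau=\top$ and
$$E^{k+1}_\tau=\mathop{\sqcap}_{\alpha\in\tau}\alpha\ \ \sqcap\mathop{\sqcap}_{\mathsf{loop}_r\in\tau}\exists r.\mathsf{Self}\ \ \sqcap\ \mathop{\sqcap}_{(r,S)}\exists r.\bigsqcup_{\sigma\in S}E^k_\sigma ,$$
where $\alpha$ ranges over concept names and nominals, and $(r,S)$ over the strict demands of $\tau$. These concepts shrink as $k$ grows. They are positive existential, so
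$$Q_k=\bigvee_{t\text{ an assignment}}\ \bigwedge_{a\in\mathsf{Ind}}E^k_{t(a)}(a)$$
is equivalent to a UCQ.

**Theorem 1.** *$\mathcal K\models_{\sf fin}Q_k$ for all $k$. Moreover, $\mathcal K$ is FC iff $\mathcal K\models Q_k$ for all $k$.*

*Proof.* Let $d$ satisfy $\exists r.C$ in a finite model, with $r$ transitive. If every $r$-successor of $d$ in $C$ satisfies $\exists r.C$, then an infinite $r$-walk leads from $d$ through elements of $C$. It repeats an element, which therefore has an $r$-loop. So the strict demands of true types are met. By induction, each element of true type $\tau$ satisfies every $E^k_\tau$. This proves the first claim and the implication from left to right.

Assume now that $\mathcal K\models Q_k$ for all $k$, and let $\mathcal I$ be a model of $\mathcal K$ with $\mathcal I\not\models Q$. We construct a finite counter-model for $Q$.

For transitive $r$, write $d\approx_r e$ if $d=e$, or both $r(d,e)$ and $r(e,d)$ hold. The domain of $\mathcal I$, with true types and its own edges, is a closed set. Its unravelling $\mathcal G$ gives a model $\mathcal G^*$ that maps to $\mathcal I$. By Lemma 3 we may thus assume that

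(†) for transitive $r$, each element of $\mathcal I$ with an $r$-loop is $\approx_r$-equivalent to an individual.

Condition (†) is first-order. Passing to an elementary extension, we may also assume that $\mathcal I$ is $\omega$-saturated.

Call a pair $(d,\tau)$ *good* if $d$ satisfies $E^k_\tau$ for all $k$. There are finitely many assignments, so for one of them, say $t$, all pairs $(a,t(a))$ are good. Let $(d,\tau)$ be good and let $(r,S)$ be a strict demand of $\tau$. Since $S$ is finite, there is one $\sigma\in S$ such that $d$ satisfies $\exists r.E^k_\sigma$ for all $k$. By saturation, some $r$-successor $e$ of $d$ makes $(e,\sigma)$ good.

Let $\mathcal J$ consist of the good pairs with the profile of $t$, where $(a,t(a))$ is identified with $a$. Include the ABox, interpret the concept names of $\mathcal T$ according to types, and add one witnessing edge for each strict demand of each pair. Then $\mathcal J$ is a quasimodel; functionality holds as in Lemma 3. The projection to the first coordinate is a homomorphism from $\mathcal J$ to $\mathcal I$.

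Expand $\mathcal J$ with fresh concept names. For each transitive role name $r$ and each $a\in\mathsf{Ind}$, let $L_{r,a}$ hold at $(d,\tau)$ iff $d\approx_r a$. Let $N_r$ hold at the elements that are in no $L_{r,a}$.

We claim that $\mathcal J$ has no $r$-walk inside $N_r$ with $\ell=|\mathsf{sub}|+1$ edges. Along an $r$-walk, types can only lose concepts $\exists r.C$ and only gain concepts $\exists r^-.C$. An edge inside $N_r$ is not an ABox edge, so it witnesses a strict demand along $r$ or $r^-$. By (†), the type of the witness does not contain $\mathsf{loop}_r$. Hence some such concept is lost or gained along this edge, and the claim follows.

As in [14], we now replace transitive atoms with paths of bounded length. Our paths may also jump. An *$r$-route* is a sequence $x_0,\dots,x_m$, with $m\ge1$, whose first step is an $r$-edge. Each later step is an $r$-edge or a jump between two elements of the same $L_{r,a}$. Obtain $Q^\circ$ from $Q$ in two steps:

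1. Replace each transitive atom $r(x,y)$ with the disjunction of all $r$-routes from $x$ to $y$ with at most $M=(2|\mathsf{Ind}|+1)(\ell+1)$ steps.
2. For each transitive role name $r$, add a disjunct asking for an $r$-walk with $\ell$ edges inside $N_r$.

The ends of an $r$-route in $\mathcal J$ project to an $r$-edge of $\mathcal I$. Together with the claim, this gives $\mathcal J\not\models Q^\circ$.

Using one fresh name per type, the quasimodels that satisfy all CIs $\top\sqsubseteq N_r\sqcup\bigsqcup_a L_{r,a}$ are the models of an ALCOI or ALCOF KB. By Fact 1, there is a finite such quasimodel $\mathcal F$ with $\mathcal F\not\models Q^\circ$. Then $\mathcal F^*\models\mathcal K$.

For transitive $r$, the ends of each $r$-edge of $\mathcal F^*$ are joined by an $r$-route in $\mathcal F$. Take a shortest one. Each $L_{r,a}$ holds at no more than two of the positions $x_1,\dots,x_m$, since otherwise a jump would shorten the route. The remaining positions form at most $2|\mathsf{Ind}|+1$ walks inside $N_r$, each with at most $\ell$ positions. So $m\le M$. Thus $\mathcal F^*\models Q$ would imply $\mathcal F\models Q^\circ$, and $\mathcal F^*$ is a finite counter-model. ∎

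## 4 SOI and SOF

**Theorem 2.** *Deciding whether a KB is FC is 2ExpTime-complete for SOI and for SOF. Deciding whether a TBox is FC is 2NExpTime-complete for SOI. Both lower bounds hold for S with a single transitive role.*

The lower bounds are proved in Appendix C. For the upper bounds, Theorem 1 tells us to look for a model in which some $Q_k$ fails. The difficulty is that $k$ is unknown. We therefore record the stage at which each test fails, and keep only the relative order of these stages.

Consider the following system, with one equation for each type:
$$\xi_\tau=\mathop{\sqcap}_{\alpha\in\tau}\alpha\ \ \sqcap\mathop{\sqcap}_{\mathsf{loop}_r\in\tau}\ \bigsqcup_{a\in\mathsf{Nom}}\big(\exists r.\{a\}\sqcap\exists r^-.\{a\}\big)\ \ \sqcap\ \mathop{\sqcap}_{(r,S)}\exists r.\bigsqcup_{\sigma\in S}\xi_\sigma .$$
Here $\alpha$ and $(r,S)$ range as in the definition of $E^{k+1}_\tau$. The subexpressions of the system are called *states*, and $\xi_\tau$ is identified with its right-hand side, read as a single conjunction. A state is thus an atom (a concept name or a nominal), a conjunction of states, a disjunction of states, or of the form $\exists r.\eta$. There are exponentially many states. Put $\xi^0=\top$, and obtain $\xi^{k+1}$ by replacing each immediate argument $\eta$ of $\xi$ with $\eta^k$.

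**Lemma 4.** *In each model of $\mathcal T$, $\xi_\tau^{5k}$ implies $E^k_\tau$. If each element with a loop in a transitive role $r$ is $\approx_r$-equivalent to a nominal, then also $E^k_\tau$ implies $\xi^k_\tau$.*

*Proof.* Both claims follow by induction on $k$. The concepts $\xi^k$ shrink as $k$ grows, and five steps suffice to unfold one equation. The disjunction over nominals implies $\exists r.\mathsf{Self}$, and is equivalent to it under the extra assumption. ∎

Below, an inequality between values of partial functions includes the statement that both are defined.

**Definition 3.** A *colour* is a tuple $c=(\tau,\rho,(\rho_a)_{a\in\mathsf{Nom}})$, where $\tau$ is a type and $\rho,\rho_a$ are partial functions from states to $\mathbb Q$. We require that $\rho=\rho_a$ if $\{a\}\in\tau$, and that for each $\xi\in\operatorname{dom}\rho$:

- if $\xi$ is an atom, then $\xi\notin\tau$;
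- if $\xi$ is a conjunction, then $\rho(\eta)<\rho(\xi)$ for some conjunct $\eta$;
- if $\xi$ is a disjunction, then $\rho(\eta)<\rho(\xi)$ for each disjunct $\eta$.

The colour *refutes* the states in $\operatorname{dom}\rho$. Its *global part* consists of the profile of $\tau$ and the functions $\rho_a$.

For $c=(\tau,\rho,\dots)$ and $c'=(\tau',\rho',\dots)$ with the same global part, write $c\to_r c'$ if

- $\tau\to_r\tau'$;
- for each state $\xi=\exists r.\eta$ refuted by $c$, we have $\rho'(\eta)<\rho(\xi)$, and also $\rho'(\xi)\le\rho(\xi)$ if $r$ is transitive;
- the previous condition holds for $r^-$, with $c$ and $c'$ exchanged.

A *certificate* is a nonempty **finite** closed set of colours with a common global part.

**Lemma 5.**

1. *Let $\mathcal I\models\mathcal T$ and $k\ge0$. For each element $d$, let $\rho_d(\xi)$ be the least $j\le k$ such that $\xi^j$ fails at $d$, if there is one. Give $d$ the colour consisting of its true type, $\rho_d$, and $(\rho_a)_{a\in\mathsf{Nom}}$. These colours form a certificate, and the $r$-edges of $\mathcal I$ respect $\to_r$.*
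2. *Let $\mathcal G$ be an unravelling of a certificate that uses $k$ rational values. If the colour of $d$ refutes $\xi$, then $\xi^k$ fails at $d$ in $\mathcal G^*$.*

*Proof.* (1) The strict inequalities and the condition on atoms follow from the definition of $\xi^j$. For the weak inequality, note that if $r$ is transitive and $\exists r.\eta^{j-1}$ fails at $d$, then it fails at all $r$-successors of $d$. Demands are met because $\mathcal I$ is a model.

(2) Let $v_1<\dots<v_k$ be the values. We show by induction on $j$ that if the colour of $d$ has $\rho(\xi)\le v_j$, then $\xi^j$ fails at $d$. For atoms, conjunctions and disjunctions this follows from Definition 3. Let $\xi=\exists r.\eta$, and let $e$ be an $r$-successor of $d$ in $\mathcal G^*$. Then $e$ is reached by an $r$-walk in $\mathcal G$, of length one unless $r$ is transitive. The value of $\xi$ does not increase before the last edge of the walk. So the value of $\eta$ at $e$ is below $v_j$, and $\eta^{j-1}$ fails at $e$. ∎

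The *pattern* of a colour records its type, the domains of its functions, and all order relations among their values. There are doubly exponentially many patterns. A pattern is *realisable* if it occurs in a certificate. Order automorphisms of $\mathbb Q$ map certificates to certificates, so every colour with a realisable pattern belongs to a certificate.

**Lemma 6.** *The set of realisable patterns can be computed in doubly exponential time.*

The proof, a reduction to Fact 2, is in Appendix B.

**Knowledge bases.** Move the ABox into the TBox, so that $\mathsf{Ind}=\mathsf{Nom}$. We claim that $\mathcal K$ is not FC iff some realisable pattern satisfies the following condition:

(‡) for each assignment $t$ there is $a\in\mathsf{Nom}$ with $\xi_{t(a)}\in\operatorname{dom}\rho_a$.

If $\mathcal K$ is not FC, then by Theorem 1 some model falsifies some $Q_k$. Apply Lemma 5(1) with bound $5k$. By Lemma 4, the resulting colours satisfy (‡).

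Conversely, let $\mathcal G$ be an unravelling of a certificate whose global part satisfies (‡). By Lemma 3, $\mathcal G^*$ is a model of $\mathcal K$ that meets the extra assumption of Lemma 4. By Lemmas 5(2) and 4, it falsifies some $Q_k$, so $\mathcal K$ is not FC. Lemma 6 now gives the 2ExpTime bound.

**TBoxes.** Let $\mathcal T$ be a SOI TBox. The idea is to use certificates themselves as ABoxes.

**Definition 4.** Let $W$ be a set of colours with a common global part. A *solution* of $W$ is a map $s$ from $W$ to types with a common profile such that, for all $c,c'\in W$:

- $s(c)$ contains the same nominals as the type of $c$, and all its concept names;
- $c$ does not refute $\xi_{s(c)}$;
- $c\to_r c'$ implies $s(c)\to_r s(c')$, for each role name $r$ of $\mathcal T$.

**Lemma 7.** *$\mathcal T$ is FC iff every certificate has a solution.*

*Proof.* Suppose every certificate has a solution. Given $\mathcal I\models(\mathcal T,\mathcal A)$ and $k$, colour $\mathcal I$ as in Lemma 5(1) with bound $5k$. A solution, applied to the colours of the individuals, gives an assignment $t$ such that $\xi^{5k}_{t(a)}$ holds at each $a$. By Lemma 4, $\mathcal I\models Q_k$. So $\mathcal T$ is FC by Theorem 1.

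Conversely, let $\mathcal T$ be FC and let $W$ be a certificate. Let $m$ exceed the number of maps from $W$ to types. For $c\in W$ and $1\le i\le m$, let $a_{c,i}$ be the nominal in the type of $c$ if there is one, and a fresh individual otherwise. Let $\mathcal A$ assert for $a_{c,i}$ all concept names in the type of $c$, and one fresh name, so that $a_{c,i}$ occurs in $\mathcal A$. Let it also contain $r(a_{c,i},a_{c',j})$ whenever $r$ is a role name of $\mathcal T$, $c\to_r c'$ and $i<j$.

Label $a_{c,i}$ with $c$ and let $\mathcal G$ be the unravelling. Indices increase along ABox edges between non-nominals. So, by Lemma 3, each closed $r$-walk visits a nominal, and the extra assumption of Lemma 4 holds in $\mathcal G^*$.

Let $k$ be the number of values in $W$. By Theorem 1, $\mathcal G^*\models Q_k$, witnessed by some assignment $t$. By the choice of $m$, there are $i<j$ with $t(a_{c,i})=t(a_{c,j})$ for all $c$. Call this type $s(c)$. The first and third conditions of Definition 4 hold because $t$ is an assignment. The second follows from Lemmas 4 and 5(2). ∎

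It remains to handle all certificates at once. We use a Ramsey argument of the kind known from constraint satisfaction with infinite instances [18]. For a global part $g$, let $U_g$ be the set of all colours with global part $g$ and a realisable pattern.

**Lemma 8.** *All certificates with global part $g$ have solutions iff $U_g$ has a solution that depends only on patterns.*

*Proof.* A solution of $U_g$ restricts to each such certificate. Conversely, the colour of each nominal is determined by $g$, so these certificates are closed under finite unions. Hence each finite subset of $U_g$ has a solution. By compactness, $U_g$ has a solution $s$.

The values occurring in $g$ split the rest of $\mathbb Q$ into open intervals. In each interval $I$ fix a sequence $q_I(0)<q_I(1)<\cdots$. Suppose $c\in U_g$ uses the values $v_1<\dots<v_j$ outside $g$. For $Y=\{y_1<\dots<y_j\}\subseteq\mathbb N$, obtain $c[Y]$ by replacing each $v_i$ with $q_I(y_i)$, where $I$ is the interval containing $v_i$. The colour $c[Y]$ has the same pattern as $c$, and depends only on this pattern and $Y$.

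There are finitely many patterns. By Ramsey's theorem, there is an infinite $H\subseteq\mathbb N$ such that, for each $c$, the type $s(c[Y])$ is the same for all $Y\subseteq H$ of the right size. Call it $s'(c)$. The first two conditions of Definition 4 depend only on patterns, so $s'$ satisfies them. If $c\to_r c'$, perform the replacement on the values of $c$ and $c'$ together, with indices from $H$. This gives $c[Y]\to_r c'[Y']$ for some $Y,Y'\subseteq H$, and so $s'(c)\to_r s'(c')$. ∎

The condition in Lemma 8 depends only on the pattern of $g$. The algorithm computes the realisable patterns and guesses a type for each. It checks Definition 4 by enumerating the joint orderings of the values of two colours with a common global part. All this takes doubly exponential time, which proves the 2NExpTime bound.

## 5 SIF and SF

With inverses and functionality, finite models can compare cardinalities. This makes our problem undecidable even for a fixed ABox.

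**Theorem 3.** *It is undecidable whether an ALCIF KB is FC, even if the ABox consists of two concept assertions about a single individual.*

Consider nondeterministic finite automata whose transitions have weights in $\{-1,0,1\}$. The weight of a run is the sum of the weights of its transitions. It is undecidable whether every word has an accepting run of weight at most $0$ [1, 19]. Call a nonempty word *heavy* if it has an accepting run and all its accepting runs have positive weight. Since universality of the underlying automaton is decidable, the existence of a heavy word is undecidable.

*Proof of Theorem 3.* Given an automaton, we build a KB $\mathcal K=(\mathcal T,\{\mathit{Start}(a)\})$ with hidden names that is FC iff no word is heavy. Lemma 2 then gives the theorem.

The letters and $\mathit{Start},\mathit{First},\mathit{Last}$ are ordinary concept names. The hidden names are $\mathit{Zig}$, $\mathit{Carry}$, and a name $X_\delta$ for each transition $\delta$. The $X_\delta$ are declared pairwise disjoint, and their elements are called *positions*. We use these abbreviations:

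- $\mathit{In}_q$ and $\mathit{Out}_q$ are the unions of the $X_\delta$ over the transitions entering and leaving state $q$;
- $\mathit{Plus}$ and $\mathit{Minus}$ are the unions over the transitions of weight $1$ and $-1$;
- $\mathit{First}_q$ is $\mathit{First}$ if $q$ is initial, $\mathit{Last}_q$ is $\mathit{Last}$ if $q$ is final, and each is $\bot$ otherwise.

The roles are $r,s,z$, with $r,r^-,s,s^-$ functional. The CIs are as follows, where $\delta=(q,\gamma,q')$ ranges over the transitions:
$$\begin{aligned}
\mathit{Start}&\sqsubseteq \mathit{Zig}\sqcup\Big(\mathit{First}\sqcap\bigsqcup_{q\text{ initial}}\mathit{Out}_q\Big),\\
X_\delta&\sqsubseteq\gamma\sqcap\exists z.\top\sqcap(\mathit{First}_q\sqcup\exists r^-.\mathit{In}_q)\sqcap(\mathit{Last}_{q'}\sqcup\exists r.\mathit{Out}_{q'}),\\
\mathit{Zig}&\sqsubseteq\exists r.\exists z.\exists z^-.\mathit{Zig},\\
\top&\sqsubseteq\exists s.\top\sqcap\exists s^-.\top,\\
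\mathit{Plus}&\sqsubseteq\mathit{Carry}\sqcap\forall s^-.\neg\mathit{Carry},\\
\mathit{Carry}&\sqsubseteq\forall s.(\mathit{Carry}\sqcup\mathit{Minus}).
\end{aligned}$$
Queries see a word written along $r$, but not the run on it. The name $\mathit{Zig}$ will let finite models imitate a word that never ends.

In every model, $s$ is a permutation. In a finite model, it enters $\mathit{Carry}$ as often as it leaves it. It enters at each element of $\mathit{Plus}$, and it leaves only by stepping to an element of $\mathit{Minus}$. Hence finite models satisfy
$$|\mathit{Plus}|\le|\mathit{Minus}|. \tag{$*$}$$

Suppose that $w$ is heavy and has length $m$. Let $\mathcal P_w$ be an $r$-path of $m$ elements spelling $w$. Its first element is $a$ and satisfies $\mathit{Start}$ and $\mathit{First}$, and its last element satisfies $\mathit{Last}$. Each of the $m$ elements has a private $z$-successor. Obtain a model $\mathcal I$ by marking an accepting run on $\mathcal P_w$ and placing each of its $2m$ elements on a private two-way infinite $s$-line. Let $\mathit{Carry}$ hold at each element of $\mathit{Plus}$ and at everything after it on its line.

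Assume that $\mathcal F$ is a finite model with $\mathcal F\to_{3m+1}\mathcal I$. In $\mathcal I$ no walk follows $(r\,z\,z^-)^m$ or $r^m$, so the same holds in $\mathcal F$. Thus $\mathit{Zig}$ is empty in $\mathcal F$, and $a$ is a position.

Starting from any position, follow the second CI backwards and forwards. Both directions must stop, which gives an $r$-walk from $\mathit{First}$ to $\mathit{Last}$ that carries an accepting run. This walk maps to $\mathcal I$, so it has $m$ distinct elements and the run reads $w$. It is a whole connected component of $r$, because $r$ is a partial injection with no longer walks. Hence the positions are partitioned into one or more accepting runs on $w$. Each has positive weight, contradicting $(*)$. By Lemma 1, $\mathcal K$ is not FC.

Suppose now that no word is heavy. Let $\mathcal I\models\mathcal K$ and $n\ge1$. We first build a finite $\mathcal F_0\to_n\mathcal I$ without $s$-edges that satisfies $(*)$ and all of $\mathcal K$ except the last three CIs. If $a\notin\mathit{Zig}^{\mathcal I}$, follow the second CI forwards from $a$. There are two cases.

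*The run stops.* Then it accepts some word $w$, and $\mathcal P_w$ maps to $\mathcal I$. Let $\mathcal F_0$ be $\mathcal P_w$, marked with an accepting run of weight at most $0$.

*The run never stops, or $a\in\mathit{Zig}^{\mathcal I}$.* Since positions have $z$-successors, $\mathcal I$ has an infinite walk $a=e_0,e_1,\dots$ following $(r\,z\,z^-)^\omega$. Let $\mathcal F_0$ be a path on $0,\dots,6n+1$ following the same pattern, with an extra $z$-edge from $6n+1$ to $3n+2$. The element $0$ is $a$ and satisfies $\mathit{Start}$, and the multiples of $3$ satisfy $\mathit{Zig}$. A set of at most $n$ elements omits some $j$ with $3n+2\le j\le6n+1$. Mapping $i<j$ to $e_i$ and $i>j$ to $e_{i-3n}$ shows that $\mathcal F_0\to_n\mathcal I$.

Finally we add the $s$-edges. Match the elements of $\mathit{Plus}$ with distinct elements of $\mathit{Minus}$. Join each matched pair into an $s$-cycle by two arcs of $n+1$ fresh elements each. Let $\mathit{Carry}$ hold at the element of $\mathit{Plus}$ and on the arc leaving it. Put each other element of $\mathcal F_0$ on its own $s$-cycle with one such arc. The result $\mathcal F$ is a finite model of $\mathcal K$.

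A set $Y$ of at most $n$ elements omits an element of each arc. So the $s$-edges within $Y\cup\{a\}$ form paths, each meeting $\mathcal F_0$ at most once. Since $s$ is a permutation in $\mathcal I$, a homomorphism defined on the part in $\mathcal F_0$ extends to these paths. Thus $\mathcal F\to_n\mathcal I$, and $\mathcal K$ is FC. ∎

When the ABox varies, inverses are not needed, because the ABox can supply a grid. We recognise grids with a hidden colouring, an idea taken from [3, 21].

**Theorem 4.** *It is undecidable whether a TBox is FC, both for SF and for ALCIF.*

*Proof.* We are given a finite set $\Theta$ of tiles, relations $H,V\subseteq\Theta^2$, subsets $\Theta_L,\Theta_B\subseteq\Theta$, and a tile $\theta_f$. We ask whether some finite rectangle has a tiling respecting $H$ and $V$, with $\Theta_L$ used exactly in the left column, $\Theta_B$ exactly in the bottom row, and $\theta_f$ in the top right corner. This is undecidable by the usual encoding of halting computations, as $\theta_f$ can force the other two borders. We may assume that $H$ preserves membership in $\Theta_B$ in both directions, and that $V$ does so for $\Theta_L$.

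The tiles become pairwise disjoint concept names, and all other concept names are hidden. We use functional roles $x$ (left), $y$ (down) and $z$ (diagonally back). For $w\in\{xyz,zyx\}$, add the CI $\top\sqsubseteq K_{w,1}\sqcup K_{w,2}\sqcup K_{w,3}$ and abbreviate
$$\mathit{Loop}_w=\bigsqcup_{i}(K_{w,i}\sqcap\exists w.K_{w,i}),\qquad \mathit{Cell}=\mathit{Loop}_{xyz}\sqcap\exists x.\exists y.\mathit{Loop}_{zyx},$$
where $\exists xyz$ means $\exists x.\exists y.\exists z$. For each tile $\theta$ add
$$\theta\sqcap\exists x.\Big(\mathit{Ok}\sqcap\bigsqcup_{(\theta',\theta)\in H}\theta'\Big)\sqcap\exists y.\Big(\mathit{Ok}\sqcap\bigsqcup_{(\theta',\theta)\in V}\theta'\Big)\sqcap\mathit{Cell}\ \sqsubseteq\ \mathit{Ok}.$$
Omit the $x$-conjunct if $\theta\in\Theta_L$, the $y$-conjunct if $\theta\in\Theta_B$, and $\mathit{Cell}$ in either case. Add also $\mathit{Ok}\sqcap\theta_f\sqsubseteq\mathit{Inf}$ and $\mathit{Inf}\sqsubseteq\exists t.\mathit{Inf}$. For SF, add $\mathsf{Tr}(t)$. For ALCIF, add instead $\mathsf{Fn}(t^-)$ and $\mathit{Ok}\sqcap\theta_f\sqsubseteq\neg\exists t^-.\top$.

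If a tiling exists, take the tiled grid as the ABox. In every model, $\mathit{Ok}$ holds on the whole grid, so $\mathit{Inf}$ is nonempty. Hence every finite model has a $t$-loop; for ALCIF this is vacuous, as there are no finite models. Attaching infinite $t$-chains gives a model with no $t$-loop. So the TBox is not FC.

Suppose that no tiling exists, and take an ABox consistent with the TBox. View it as an interpretation, closing $t$ if it is transitive. Each $w$ defines a partial function. The graph of a partial function is 3-colourable apart from its loops, so we can interpret the $K_{w,i}$ so that $\mathit{Loop}_w$ holds only at fixed points of $w$. If $\mathit{Cell}$ holds at $d$, then $e=y(x(d))$ satisfies $z(e)=d$ and $x(y(z(e)))=e$. Thus $x(y(d))=y(x(d))$.

Interpret $\mathit{Ok}$ as the least set closed under the CIs for tiles. For $d\in\mathit{Ok}$, minimality gives a least $m$ such that $x^m(d)$ has a tile from $\Theta_L$, and a least $n$ such that $y^n(d)$ has a tile from $\Theta_B$. By induction on $i+j$, for all $i\le m$ and $j\le n$:

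- applying $x$ $i$ times and $y$ $j$ times to $d$, in any order, gives the same element, which is in $\mathit{Ok}$;
- its tile is in $\Theta_L$ iff $i=m$, and in $\Theta_B$ iff $j=n$.

So $d$ is the top right corner of a correctly tiled rectangle, and its tile is not $\theta_f$. We may therefore leave $\mathit{Inf}$ empty. This gives a finite model that maps into every model, so the TBox is FC. Lemma 2 removes the hidden names. ∎

## 6 Conclusions and Discussion

Theorems 2–4 and Fact 1 give all entries of the table in the introduction. In SOI and SOF, whenever finiteness produces a new answer, it already produces one through the existence of maximal witnesses. In ALCIF, both finite and unrestricted entailment are decidable (see [14]). Theorem 3 therefore implies that no computable function of the KB bounds the size of a smallest UCQ on which the two differ.

Our arguments rely on unions of queries and do not settle the problem for single conjunctive queries. They also do not cover role inclusions, where one edge may have to serve several transitive roles at once.

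## References

1. S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? ATVA 2011.
2. A. Amarilli, M. Benedikt. Finite open-world query answering with number restrictions. LICS 2015.
3. F. Baader, M. Bienvenu, C. Lutz, F. Wolter. Query and predicate emptiness in ontology-based data access. JAIR, 2016.
4. V. Bárány, M. Bojańczyk. Finite satisfiability for guarded fixpoint logic. Inf. Process. Lett., 2012.
5. V. Bárány, G. Gottlob, M. Otto. Querying the guarded fragment. LICS 2010.
6. B. Bednarczyk, E. Kieroński. Finite entailment of local queries in the Z family of description logics. AAAI 2022.
7. M. Bojańczyk. Two-way alternating automata and finite models. ICALP 2002.
8. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
9. E. Botoeva, C. Lutz, V. Ryzhikov, F. Wolter, M. Zakharyaschev. Query inseparability for ALC ontologies. Artif. Intell., 2019.
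10. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. J. ACM, 1981.
11. D. Danielski, E. Kieroński. Finite satisfiability of unary negation fragment with transitivity. MFCS 2019.
12. D. Figueira, S. Figueira, E. Pin Baque. Finite controllability for ontology-mediated query answering of CRPQ. KR 2020.
13. K. Fine. Logics containing K4, Part II. J. Symb. Log., 1985.
14. T. Gogacz, Y. Ibáñez-García, F. Murlak. Finite query answering in expressive description logics with transitive roles. KR 2018. arXiv:1808.03130.
15. T. Gogacz, F. Murlak, M. Przybyłko, A. Rogova, M. Skrzypczak. Partially finite model reasoning in description logics. arXiv:2604.25549, 2026.
16. Y. Ibáñez-García, C. Lutz, T. Schneider. Finite model reasoning in Horn description logics. KR 2014.
17. J. C. Jung, C. Lutz, M. Martel, T. Schneider. Conservative extensions in Horn description logics with inverse roles. JAIR, 2020.
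18. B. Klin, E. Kopczyński, J. Ochremiak, S. Toruńczyk. Locally finite constraint satisfaction problems. LICS 2015.
19. D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. Int. J. Algebra Comput., 1994.
20. L. Larroque, Q. Manière. Will my favorite chases terminate if evaluating conjunctive queries does? One does not simply decide this. arXiv:2605.12349, 2026.
21. C. Lutz, F. Wolter. The data complexity of description logic ontologies. Log. Methods Comput. Sci., 2017.
22. R. Rosati. Finite model reasoning in DL-Lite. ESWC 2008.
23. R. Rosati. On the finite controllability of conjunctive query answering in databases under open-world assumption. J. Comput. Syst. Sci., 2011.

## A Proof of Lemma 2

Take fresh concept names $D,Z$, a fresh role $u$, and a fresh role $u_B$ for each hidden name $B$. Obtain $\widehat C$ from a concept $C$ by replacing each hidden $B$ with $\exists u_B.\forall u.Z$. The TBox $\mathcal T'$ keeps the declarations of $\mathcal T$ and has the following CIs:

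- $D\sqcap\widehat C_1\sqsubseteq\widehat C_2$, for each CI $C_1\sqsubseteq C_2$ of $\mathcal T$;
- $D\sqsubseteq\forall r.D$, for each role $r$ occurring in $\mathcal T$, where $r$ and $r^-$ count separately;
- $D\sqsubseteq\exists u_B.\top\sqcap\forall u_B.\exists u.Z$, for each hidden $B$.

The *core* of a model of $\mathcal T'$ is its restriction to $D$, with each hidden $B$ interpreted as $\widehat B$ was. If nonempty, it is a model of $\mathcal T$.

In the other direction, to *decorate* a set $X$ of elements we do the following.

1. Interpret $D$ as $X$.
2. For each $d\in X$ and hidden $B$, add a fresh $u_B$-successor $e_{d,B}$.
3. Give each $u_B$-successor $e$ of an element of $X$ a fresh $u$-successor in $Z$.
4. Unless $e=e_{d,B}$ with $d\in B$, also give $e$ a fresh $u$-successor outside $Z$.

Now $\widehat B$ agrees with $B$ on $X$, and we erase the hidden names.

Suppose $\mathcal T'$ is FC and $\mathcal I\models(\mathcal T,\mathcal A)$. After renaming, the fresh symbols do not occur in $\mathcal A$, and we may take them to be empty in $\mathcal I$. Decorating all of $\mathcal I$ gives a model $\mathcal I'$ of $\mathcal T'$ and $\mathcal A\cup\{D(a):a\in\mathsf{Ind}\}$. Take a finite model $\mathcal F\to_n\mathcal I'$ of this KB. Homomorphisms send $D^{\mathcal F}$ into the domain of $\mathcal I$. So the core of $\mathcal F$, with the fresh symbols erased, is the model required by Lemma 1.

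Suppose $\mathcal T$ is FC and $\mathcal I\models(\mathcal T',\mathcal A)$. After renaming, $\mathcal A$ uses no hidden names of $\mathcal T$. Consider the individuals reachable in $\mathcal A$, along roles occurring in $\mathcal T$, from those asserted to be in $D$. Let $\mathcal A_0$ be the restriction of $\mathcal A$ to them.

The core $\mathcal I_0$ of $\mathcal I$ satisfies $(\mathcal T,\mathcal A_0)$. Take a finite model $\mathcal F\to_n\mathcal I_0$ of this KB, in which symbols outside $\mathcal T$ hold only as asserted. If $\mathcal A_0$ is empty, take $\mathcal F$ empty. Add the remaining individuals as new elements, add the remaining assertions, close the transitive roles, and decorate the domain of $\mathcal F$.

No edge along a role occurring in $\mathcal T$ leaves $\mathcal F$, and none is added inside it. Functionality holds outside $\mathcal F$ because $\mathcal A$ is consistent. So the result is a finite model of $(\mathcal T',\mathcal A)$.

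Consider at most $n$ of its elements. Replace each decoration by the element to which it is attached, and use $\mathcal F\to_n\mathcal I_0$ and the identity on individuals. Edges created by the closure are preserved, because they pass through individuals and the roles concerned are transitive in $\mathcal I$. The map extends to the decorations by the last group of CIs. Hence $(\mathcal T',\mathcal A)$ is FC.

The same two arguments prove the statement about KBs, since the assertion $D(a)$ does not affect whether $(\mathcal T,\{A(a)\})$ is FC. ∎

## B Proof of Lemma 6

A *register* is a pair of a state and one of the symbols $\rho,\rho_a$. A pattern is described by exponentially many unary predicates. They give its type, its defined registers, and the comparisons between them.

For a given pattern we write a guarded fixpoint sentence. Its models have elements called *nodes* and *cells*. Nodes are joined by edges, labelled with role names of $\mathcal T$ or with an extra symbol $u$. For each register $i$, a binary predicate $g_i$ leads from nodes to cells. The first-order part of the sentence says:

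1. Each node carries the pattern of a colour and has a $g_i$-successor for each $i$. Some node carries the given pattern.
2. Adjacent nodes agree on the profile and on the domains of the $\rho_a$.
3. Along each $r$-edge the types are related by $\to_r$, and all registers that the definition of $c\to_r c'$ requires to be defined are defined.
4. Each demand $(r,S)$ of each node is met by an $r$-successor with type in $S$.
5. For each $a\in\mathsf{Nom}$, each node has a $u$-successor whose type contains $\{a\}$.

These conditions are guarded, use two variables, and have exponential size.

It remains to ensure that values can be chosen. The required inequalities come from three sources: the pattern of each node, the definition of $c\to_r c'$ along $r$-edges, and equality of the $\rho_a$ along all edges. An equality counts as two weak inequalities. Whenever register $i$ at node $x$ must be at least register $j$ at node $y$, draw an *arc* from each $g_i$-successor of $x$ to each $g_j$-successor of $y$. The arc is *strict* if the inequality is.

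In a finite structure, the cells can be given rational values respecting all arcs iff no cycle contains a strict arc. Equivalently, no infinite path uses infinitely many strict arcs. This holds iff every cell satisfies
$$\mu Y.\,\nu Z.\,(\Box_{\rm strict}\,Y\wedge\Box_{\rm weak}\,Z).$$
Each box is a conjunction of exponentially many guarded formulas. Each of them steps back along $g_i$, tests the label of the node, possibly crosses one edge, and steps forward along $g_j$. The whole sentence thus has exponential size, and its subformulas have at most two free variables.

A certificate containing the pattern gives a finite model of the sentence. Its colours are the nodes, each with private cells, and all pairs of nodes are joined by $u$. Conversely, in a finite model, assign values to the cells and choose one cell for each node and register. This gives each node a colour. The colours in the connected component of a node with the given pattern form a certificate.

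By Fact 2, each of the doubly exponentially many patterns can be tested in doubly exponential time. ∎

## C Lower bounds in Theorem 2

By Lemma 2 we may use hidden names. Both reductions include a hidden name $\mathit{Inf}$ with $\mathit{Inf}\sqsubseteq\exists t.\mathit{Inf}$ and $\mathsf{Tr}(t)$. In a finite model without $t$-loops, $\mathit{Inf}$ is empty.

Fix $n$, an alphabet $\Gamma$ of ordinary concept names, a role $c$, and relations $R_r\subseteq\Gamma^2$ for some other roles $r$. An element $d$ *stores* $w\in\Gamma^{2^n}$ if there is a $c$-walk $d,d_1,\dots,d_{2^n}$ with each $d_i$ in $w_i$. It has an *$r$-mismatch* if there are $1\le i\le2^n$ and $(\gamma,\gamma')\notin R_r$ such that $c$-walks of length $i$ lead from $d$ to $\gamma$, and from an $r$-successor of $d$ to $\gamma'$.

Standard $n$-bit counters give hidden names $\mathit{Store}_{\mathfrak A}$, for a word automaton $\mathfrak A$, and $\mathit{Diff}_r$. They are axiomatised by ALC CIs of polynomial size over private hidden names, and have two properties.

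- In every model, each element of $\mathit{Store}_{\mathfrak A}$ stores a word accepted by $\mathfrak A$, and each element of $\mathit{Diff}_r$ has an $r$-mismatch.
- The CIs hold when all these hidden names are empty. They remain true when we put an element into $\mathit{Store}_{\mathfrak A}$ or $\mathit{Diff}_r$, attach fresh paths forming any accepted word or any mismatch, and set the private names accordingly.

For the second property, counter values are passed only to successors that carry a private marker, which we place only on the fresh paths.

**Knowledge bases.** We reduce from acceptance by an alternating Turing machine in space $2^n$, which is 2ExpTime-hard [10]. Assume that the initial state is universal and that each non-halting configuration has two successors. The machine accepts iff it has a finite accepting computation tree.

Words have three tracks. Automata of polynomial size check that the first track is a configuration of a given kind: accepting, universal, existential or initial. Except in the accepting case, they also check that the other two tracks are its successors. The relation $R_h$ says that the second track of one letter equals the first track of the other. The relation $R_v$ says the same for the third track. The ABox is $\{\mathit{Start}(a)\}$. With hidden names $\mathit{Conf}$ and $\mathit{Seek}$, the CIs are
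$$\begin{aligned}
\mathit{Start}&\sqsubseteq\mathit{Seek}\sqcup(\mathit{Inf}\sqcap\mathit{Store}_{\rm init}\sqcap\exists h.\mathit{Conf}\sqcap\exists v.\mathit{Conf}),\\
\mathit{Conf}&\sqsubseteq\mathit{Store}_{\rm acc}\sqcup(\mathit{Store}_\forall\sqcap\exists h.\mathit{Conf}\sqcap\exists v.\mathit{Conf})\sqcup\big(\mathit{Store}_\exists\sqcap(\exists h.\mathit{Conf}\sqcup\exists v.\mathit{Conf})\big),\\
\mathit{Seek}&\sqsubseteq\mathit{Diff}_h\sqcup\mathit{Diff}_v\sqcup\exists h.\mathit{Seek}\sqcup\exists v.\mathit{Seek}.
\end{aligned}$$

Suppose the machine accepts. Let $\mathcal I$ encode a finite accepting tree, with an infinite transitive $t$-chain attached to $a$. It has no $t$-loops and no mismatches, and its $\{h,v\}$-walks have bounded length. For large $N$, any finite model $\mathcal F\to_N\mathcal I$ inherits these properties. Then $\mathit{Inf}$ and $\mathit{Seek}$ are both empty in $\mathcal F$, contradicting the first CI. So the KB is not FC.

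Suppose the machine does not accept, and let $\mathcal I$ be a model. Then $\mathcal I$ has an $\{h,v\}$-walk from $a$ that is infinite or ends at a mismatch. This is clear if $a$ is in $\mathit{Seek}$. Otherwise, unfold the first two CIs into a tree, choosing a stored word at each node. If this tree were finite and free of mismatches, it would be an accepting computation tree.

Take a fresh copy of the walk, starting at $a$. Put its elements into $\mathit{Seek}$, and attach the mismatch if the walk is finite. This gives a model $\mathcal J$ that maps to $\mathcal I$ and has $\mathit{Inf}$ and $t$ empty. Apply Fact 1 and Lemma 1 to the KB without $\mathsf{Tr}(t)$. For each $N\ge2$ we get a finite model $\mathcal F\to_N\mathcal J$. It has no $t$-edges, so it is a model of the original KB, which is therefore FC. As 2ExpTime is closed under complement, the lower bound follows.

**TBoxes.** We are given $n$ in unary, tiles $\Theta$, relations $\Theta_h,\Theta_v\subseteq\Theta^2$, and a tile $\theta_0$. It is 2NExpTime-hard to decide whether the torus of side $2^{2^n}$ can be tiled with $\theta_0$ at the origin (see [8, Section 6.1]).

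Words now have four binary tracks, and a fixed automaton checks that they encode $x,y,x+1,y+1$ modulo $2^{2^n}$. We use three relations on letters:

- $R_h$ equates the bits of $x+1$ and $y$ in the first letter with those of $x$ and $y$ in the second;
- $R_v$ does the same for the bits of $x$ and $y+1$;
- $R_o$ says that the bits of $x$ and $y$ in the first letter are $0$.

Put $\Theta_o=\{\theta_0\}\times\Theta$ and make the tiles hidden names. The CIs are
$$\mathit{Point}\sqsubseteq\mathit{Store}\sqcap\Big(\mathit{Inf}\sqcup\mathit{Diff}_h\sqcup\mathit{Diff}_v\sqcup\mathit{Diff}_o\sqcup\bigsqcup_{\theta\in\Theta}\theta\Big)$$
and $\theta\sqsubseteq\forall r.\neg\theta'$, for all $r\in\{h,v,o\}$ and $(\theta,\theta')\notin\Theta_r$.

Suppose there is no tiling. Let the ABox be the torus, with every individual in $\mathit{Point}$ and an $o$-loop at the origin. In the model $\mathcal I$, let each point store just its own coordinates and satisfy $\mathit{Inf}$ through an infinite transitive $t$-chain. For large $N$, a finite model $\mathcal F\to_N\mathcal I$ has $\mathit{Inf}$ and all $\mathit{Diff}_r$ empty, so it yields a tiling. Hence no such $\mathcal F$ exists, and the TBox is not FC.

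Suppose there is a tiling, and let $\mathcal I$ be a model of the TBox and an ABox $\mathcal A$. Call $a$ a point if $\mathit{Point}(a)\in\mathcal A$. Start from $\mathcal A$, with $t$ closed transitively. Attach to each point $a$ a copy of one accepted word $w_a$ that it stores in $\mathcal I$.

If $\mathcal A$ has an edge $r(a,b)$ between points, with $r\in\{h,v,o\}$, such that $w_a$ and $w_b$ violate $R_r$ at some position, put $a$ into $\mathit{Diff}_r$ and attach a copy of one such mismatch. Give each remaining point $a$ the tile at the coordinates encoded by $w_a$. Edges between tiled points respect coordinates, so the tile constraints hold. The result is a finite model that maps to $\mathcal I$. Hence the TBox is FC. ∎
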